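# Poisson regression with measurement errors of unknown distribution: the exact requirement for √n-consistent estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Poisson regression model whose explanatory variable is measured with an error $U$. The distributions of the explanatory variable and of the error are both unknown, and there are no replicates, instruments or validation data. We show that a minimum distance estimator of the slope $\beta_1$ is $\sqrt n$-consistent if a weighted logarithmic integral of the characteristic function of $U$ converges. No moments are needed. For errors with regular tails and a monotone characteristic function, the condition is also necessary, even when the error distribution is known. It follows that an exponential moment of order greater than $|\beta_1|/3$ always suffices, and that the fraction $1/3$ cannot be reduced. For completely arbitrary errors, the estimator attains the rate $n^{-1/2}\exp(C\sqrt{\log n\log\log n})$, which is minimax up to the constant $C$.

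## 1 Introduction

When the explanatory variable of a Poisson regression is observed with an additive error, the usual likelihood estimator converges to the wrong value. The standard remedies take information about the error from outside the sample, and they rely on exponential moments of the error. In practice the information may be unavailable and the moments may be infinite. It is therefore natural to ask whether either is needed, and for which errors the parametric rate is attainable.

Kukush et al. [2] compared three estimators when the explanatory variable and the error are normal. Wada and Kurosawa [1] derived the bias of the naïve estimator for general distributions. They corrected it using the moment generating functions of both variables, which must exist and be specified. Nakamura [3] and Guo and Li [4] used corrected scores. These require the moment generating function $M_U$ of the error, and have finite variance only if $M_U(2\beta_1)<\infty$. Stefanski and Carroll [5] and Tsiatis and Ma [6] left the explanatory variable unrestricted but specified the error distribution. Woolsey and Huang [7] reduced the bias using four known moments of the error. For regression with independent additive noise, Schennach and Hu [8] proved identification without side information; their assumption on the noise excludes Poisson responses. In the additive setting with a known error density, Butucea and Taupin [9] gave sufficient conditions for the parametric rate and asked whether it is attainable for all error densities.

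In this study, we answer both questions for the Poisson model. Let $\varphi_U$ be the characteristic function of $U$. For $0\le a<|\beta_1|$, set
$$
I_a=\int_{-\infty}^{\infty}\log|\varphi_U(\tau)|\,\exp\Big(-\frac{\pi|\tau|}{|\beta_1|-a}\Big)\,d\tau .
$$
If $\mathbf E e^{a|U|}<\infty$ and $I_a>-\infty$, an estimator that uses neither distribution is $\sqrt n$-consistent (Theorem 1). The case $a=0$ has no tuning parameter and covers normal, Gamma, Student and Cauchy errors. For regular errors whose tails have exponential rate $a$, the condition is necessary even if the error distribution is known (Theorem 2). For these errors, knowing the distribution has no effect on whether the parametric rate is attainable. We also estimate the intercept under symmetric errors (Theorem 3) and find the minimax rate under arbitrary errors (Theorem 4).

Several ingredients are classical. Ratios of consecutive Poisson mixture probabilities go back to Robbins [10], and the cancellation of an unknown characteristic function to Kotlarski [11]. We use minimum distance estimation [12] and a modulus of continuity, which Polyanskiy and Wu [13] also bounded by complex analysis in other mixture problems. The link between zero information and the failure of $\sqrt n$-estimation is standard [14]. We treat one explanatory variable, and we do not derive a limit distribution or an efficient algorithm.

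Section 2 defines the estimator and shows its consistency. Section 3 derives the requirement for $\sqrt n$-consistency and gives examples. Section 4 treats arbitrary errors.

## 2 Preliminary

In this section, we describe the model and the estimator and collect some facts about analytic functions. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Poisson regression models with errors

We observe i.i.d. copies $(Y_i,W_i)$, $i=1,\dots,n$, of
$$
Y\mid X\sim Po(\exp(\beta_0+\beta_1X)),\qquad W=X+U,
$$
where $U$ is independent of $(X,Y)$. Throughout, $\beta_1\neq0$ and $X$ is not constant. Otherwise $Y$ is a Poisson variable independent of $W$, which is compatible with every slope.

Set $Z=\beta_0+\beta_1X$, $V=U-\beta_0/\beta_1$ and $\theta=1/\beta_1$, so that $W=\theta Z+V$. The law $P_\omega$ of $(Y,W)$ is determined by $\omega=(\theta,G,Q)$, where $G$ and $Q$ are the laws of $Z$ and $V$. Let $\Omega$ be the set of all such triples with $\theta\ne0$. A tilde marks objects belonging to a second parameter $\tilde\omega\in\Omega$. In proofs we take the true $\theta$ to be positive, replacing $W$ by $-W$ if necessary.

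Define
$$
m(s)=\int e^{sz-e^z}\,G(dz)\quad(\operatorname{Re}s\ge0),\qquad M(t)=\int e^{tv}\,Q(dv).
$$
By independence, whenever the expectation exists,
$$
A_y(t):=\mathbf E[1\{Y=y\}e^{tW}]=\frac{m(y+\theta t)M(t)}{y!}.\tag{1}
$$
We have $|m(s)|\le(\sigma/e)^\sigma$ for $\sigma=\operatorname{Re}s$. Hence $m$ and its derivatives are bounded, uniformly in $G$, on each closed vertical strip in $\operatorname{Re}s>0$. Weak convergence of $G$ implies locally uniform convergence of $m$ in this half-plane. We also set
$$
\begin{aligned}
D(s)&=m(s+1)m'(s)-m(s)m'(s+1)\\
&=-\frac12\iint(e^z-e^{z'})(z-z')\,e^{s(z+z')-e^z-e^{z'}}\,G(dz)G(dz').
\end{aligned}\tag{2}
$$
Since $G$ is not a point mass, $D(s)<0$ for real $s>0$.

### 2.2 The minimum distance estimator

Write $\|g\|_\sigma^2=\int|g(\sigma+i\tau)|^2\,d\tau/\{\pi(1+\tau^2)\}$. For two laws of $(Y,W)$ and $a>0$, define
$$
d_0^2=\sum_{y\ge0}\|A_y-\tilde A_y\|_0^2,\qquad
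d_a^2=d_0^2+\sum_{y=1}^3\big(\|A_y-\tilde A_y\|_{a/2}^2+\|A_y-\tilde A_y\|_{-a/2}^2\big).
$$
We put $d_a=\infty$ if one of the required expectations does not exist.

Let $P_n$ be the empirical distribution, and fix $a\ge0$. Choose $\hat\omega\in\Omega$ so that $d_a(P_n,P_{\hat\omega})$ is within $1/n$ of its infimum, and set $\hat\beta_1^{(a)}=1/\hat\theta$. A measurable choice exists, because $d_a$ is the distance of a separable Hilbert space and we may choose from a countable dense set. By the triangle inequality,
$$
d_a(P_{\hat\omega},P_\omega)\le2d_a(P_n,P_\omega)+1/n.\tag{3}
$$

Let $d_H^2=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$ be the squared Hellinger distance. We always have $\mathbf E\,d_0(P_n,P_\omega)^2\le1/n$ and $d_0\le2d_H$. Suppose that $\mathbf Ee^{a|U|}<\infty$ and $a|\theta|<1$. By (1), the quantities $\mathbf E[1\{Y=y\}e^{\pm aW}]$, $y=1,2,3$, are bounded uniformly in $G$ and $\theta$. For such parameters with a common $Q$, a variance calculation and the Cauchy–Schwarz inequality give
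$$
\mathbf E\,d_a(P_n,P_\omega)^2\le C/n,\qquad d_a(P_\omega,P_{\tilde\omega})\le C\,d_H(P_\omega,P_{\tilde\omega}).\tag{4}
$$

We call an estimator $T_n$ *locally uniformly $\sqrt n$-consistent at $\omega$* if $\sqrt n(T_n-1/\theta_n)$ is bounded in probability under every sequence $\omega_n=(\theta_n,G_n,Q)$ for which $n\,d_H^2(P_{\omega_n},P_\omega)$ is bounded. This includes the constant sequence.

### 2.3 Consistency

Suppose that $d_0(P_{\omega_k},P_\omega)\to0$. Fourier inversion shows that $\mathbf E[1\{Y=y\}\psi(W)]$ converges for every $y$ and every Schwartz function $\psi$. Hence $P_{\omega_k}\to P_\omega$ weakly. The identity $\mathbf E\exp(-ue^Z)=\mathbf E(1-u)^Y$ for $0\le u\le1$, together with the continuity theorem for Laplace transforms, gives $G_k\to G$ weakly.

Choose $\tau_0$ with $|\mathbf Ee^{i\tau_0Z}|<1$. If $|\theta_k|\to\infty$ along a subsequence, then
$$
|\mathbf Ee^{i\tau_0W_k/\theta_k}|\le|\mathbf Ee^{i\tau_0Z_k}|
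$$
contradicts the tightness of $W_k$. Thus $\theta_k$ is bounded, and $Q_k$ is tight.

By (1), any limit point $(\theta_*,G,Q_*)$ satisfies
$$
m(y+i\theta_*\tau)M_*(i\tau)=m(y+i\theta\tau)M(i\tau).
$$
Divide the case $y=2$ by the case $y=1$ and differentiate at $\tau=0$. This gives $(\theta_*-\theta)D(1)=0$, so $\theta_*=\theta$. The zeros of $m$ are isolated, so $Q_*=Q$. We have shown the following.

**Lemma 1.** *If $d_0(P_{\omega_k},P_\omega)\to0$, then $\theta_k\to\theta$, and $G_k\to G$ and $Q_k\to Q$ weakly.*

### 2.4 Analytic functions in a strip

Let $S=\{\sigma_0<\operatorname{Re}t<\sigma_1\}$ and $b=\sigma_1-\sigma_0$. Let $\mathcal H(S)$ denote the bounded continuous functions on $\bar S$ that are analytic in $S$. We call a bounded measurable $w\ge0$ *$b$-admissible* if
$$
\int\log w(\tau)\,e^{-\pi|\tau|/b}\,d\tau>-\infty .
$$

**(F1)** If $H\in\mathcal H(S)$ is not identically zero, its modulus on each boundary line is $b$-admissible. Conversely, any two $b$-admissible functions $w_0,w_1$ are almost everywhere the boundary moduli of a bounded analytic function $O$ in $S$.

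This is Szegő's theorem and the construction of outer functions [15, Chapter 2], transferred to $S$. The harmonic measure of $S$ from its center has density proportional to $1/\cosh(\pi\tau/b)$.

**(F2)** Let $H\not\equiv0$ be analytic in $S$ with $|H|\le1$, and let $u=-\log|H|$. For $\sigma_0<\sigma<\sigma_1$ and compact $\mathcal K\subset S$,
$$
\ell(\tau):=\int_\tau^{\tau+1}u(\sigma+iv)\,dv\le C\inf_{t\in\mathcal K}u(t+i\tau)\qquad(\tau\in\mathbb R).\tag{5}
$$
Moreover, $|H(\sigma+i\,\cdot)|$ is $b'$-admissible for every $b'<b$.

For (5), we may take $\tau=0$. Consider an open rectangle, relatively compact in $S$, that contains $\mathcal K$ and the segment of integration. There, $u$ is a nonnegative harmonic function plus finitely many Green functions. Harnack's inequality gives (5) for the harmonic part, and for Green functions with poles outside a fixed compact neighborhood of $\mathcal K$ and the segment. For the other poles, the left side is bounded above and the right side is bounded below.

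For the last claim, take a central substrip of width $b''\in(b',b)$. By (5), $u\ge c\,\ell(\tau)$ on its cross-section at height $\tau$. On either half-strip, the minimum principle gives
$$
u(t)\ge c\,\ell(\tau)\cos\frac{\pi(\operatorname{Re}t-(\sigma_0+\sigma_1)/2)}{b''}\,e^{-\pi|\operatorname{Im}t-\tau|/b''}.
$$
Evaluating at a fixed point where $H\neq0$ yields $\ell(\tau)\le Ce^{\pi|\tau|/b''}$, which proves the claim.

**(F3)** Let $w_0,w_1$ be $b$-admissible, and let $B$ be bounded, measurable and not almost everywhere zero. There is an integrable $k$ with $\int kB\ne0$ such that, for all $H\in\mathcal H(S)$ and all bounded measurable $R$,
$$
\Big|\int k(\tau)\{H(\sigma_1+i\tau)-R(\tau)\}\,d\tau\Big|
\le C\int e^{-\tau^2}\{w_0(\tau)|H(\sigma_0+i\tau)|+w_1(\tau)|R(\tau)|\}\,d\tau .
$$

Take $O$ from (F1), and let $k$ be the boundary value of $O(t)e^{xt+t^2}$ on $\operatorname{Re}t=\sigma_1$. Since $O\neq0$ almost everywhere on this line, uniqueness of the Fourier transform gives a real $x$ with $\int kB\ne0$. By Cauchy's theorem and dominated convergence, $O(t)e^{xt+t^2}H(t)$ has the same integral over both boundary lines. The inequality follows.

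## 3 The requirement for √n-consistency

In this section, we show that $I_a>-\infty$ is sufficient for the parametric rate and, for regular errors, necessary. We then treat the intercept and give examples.

### 3.1 Sufficiency

Assume that $0\le a<\beta_1$, $\mathbf Ee^{a|U|}<\infty$ and $I_a>-\infty$. Put
$$
\varepsilon=d_a(P_\omega,P_{\tilde\omega}),\qquad\eta=\tilde\theta/\theta-1.
$$
We show that $|\eta|\le C\varepsilon$ for all $\tilde\omega\in\Omega$ with $\varepsilon$ small. It suffices to consider sequences along which $\varepsilon\to0$. By Lemma 1, $\eta\to0$ and $\tilde m\to m$ locally uniformly.

Define
$$
F_y(t)=m(y+1+\theta t)\,\tilde m(y+\tilde\theta t)-m(y+\theta t)\,\tilde m(y+1+\tilde\theta t).
$$
From (1) we obtain
$$
M(t)F_y(t)=(y+1)!\,(A_{y+1}-\tilde A_{y+1})(t)\,\tilde m(y+\tilde\theta t)-y!\,(A_y-\tilde A_y)(t)\,\tilde m(y+1+\tilde\theta t),\tag{6}
$$
because the two terms containing $\tilde A$ cancel. The competing error distribution $\tilde Q$ has disappeared from the left side. In particular,
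$$
\|MF_1\|_{a/2}+\|MF_2\|_{-a/2}\le C\varepsilon.\tag{7}
$$

If the two slopes were equal, shifting $t$ by $\beta_1$ would turn $F_1$ into $F_2$. The discrepancy measures $\eta$. Indeed, $\tilde\theta\beta_1=1+\eta$, so
$$
F_1(t+\beta_1)=m(3+\theta t)\,\tilde m(2+\eta+\tilde\theta t)-m(2+\theta t)\,\tilde m(3+\eta+\tilde\theta t).
$$
For $t=-a/2+i\tau$, Taylor's formula gives
$$
F_1(t+\beta_1)-F_2(t)=\eta\,\{D(2+\theta t)+o(1)\}.\tag{8}
$$
The $o(1)$ term is uniformly bounded and tends to zero for each $\tau$.

We apply (F3) to the strip $a/2<\operatorname{Re}t<\beta_1-a/2$, whose width is $b=\beta_1-a$. The weights are
$$
w_0(\tau)=|M(a/2+i\tau)|,\qquad w_1(\tau)=|M(-a/2+i\tau)|.
$$
For $a=0$, they are $b$-admissible by assumption. For $a>0$, the function $M$ is bounded and analytic in $|\operatorname{Re}t|<a$. Inequality (5), applied to a constant multiple of $M$ with $\mathcal K=\{0\}$, transfers admissibility from the imaginary axis to both lines.

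With $t=-a/2+i\tau$, take $H=F_1$, $R(\tau)=F_2(t)$ and $B(\tau)=D(2+\theta t)$. The function $B$ is not almost everywhere zero, because $D$ is analytic and $D\not\equiv0$. By (7), (8) and dominated convergence,
$$
|\eta|\,\Big|\int kB+o(1)\Big|\le C\varepsilon .
$$
Thus there are $r,C>0$ such that
$$
|\tilde\theta-\theta|\le C\,d_a(P_\omega,P_{\tilde\omega})\quad\text{whenever}\quad d_a(P_\omega,P_{\tilde\omega})\le r.\tag{9}
$$

Now let $\omega_n=(\theta_n,G_n,Q)$ have $n\,d_H^2(P_{\omega_n},P_\omega)$ bounded. Lemma 1 gives $\theta_n\to\theta$. By (3) and (4), under $\omega_n$ both $P_{\omega_n}$ and $P_{\hat\omega}$ are within $O_p(n^{-1/2})$ of $P_\omega$ in $d_a$. Applying (9) to each of them, we obtain the following theorem.

**Theorem 1.** *Let $0\le a<|\beta_1|$. Assume that $\mathbf Ee^{a|U|}<\infty$ and $I_a>-\infty$. Then, for every nondegenerate distribution of $X$, the estimator $\hat\beta_1^{(a)}$ is locally uniformly $\sqrt n$-consistent. In particular, $\hat\beta_1^{(a)}-\beta_1=O_p(n^{-1/2})$.*

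### 3.2 Necessity

Let $0\le a<|\beta_1|$. We make three assumptions.

- **(T)** $U$ has a density $f$ with $c\le f(u)\,e^{a|u|}(1+|u|)^N\le C$ for some $N>1$.
- **(E)** $|\varphi_U(\tau)|\le C\rho(|\tau|)$, where $\rho:[0,\infty)\to[0,1]$ is nonincreasing and $\int_0^\infty\log\rho(\tau)\,e^{-\pi\tau/(|\beta_1|-a)}d\tau=-\infty$.
- **(X)** The support of $X$ is $\mathbb R$, and $\mathbf Ee^{tX}<\infty$ for $t$ near $\beta_1$.

We show that the information for $\beta_1$ is zero, even when $f$ is known.

*Step 1: unbiased estimating functions.* Let $h(Y,W)=h_Y(W)$ be square integrable with $\mathbf E[h\mid X]=0$. Put
$$
g_y(x)=\int h_y(w)f(w-x)\,dw,\qquad\lambda(x)=e^{\beta_0+\beta_1x}.
$$
We claim that every $g_y$ vanishes.

By (T),
$$
f(w-x)\le Ce^{a|x|}(1+|x|)^Nf(w).
$$
Since $\Pr(|X|\le1)>0$, the density of $(Y,W)$ is at least $c^{y+1}f(w)/y!$. Hence $\int h_y^2f\le C^{y+1}y!$ and
$$
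|g_y(x)|\le(C^{y+1}y!)^{1/2}e^{a|x|/2}(1+|x|)^{N/2}.\tag{10}
$$
Each $g_y$ is continuous, because translation is continuous in $L^2(f)$. The series $\sum_y\lambda(x)^yg_y(x)/y!$ converges locally uniformly and vanishes at $x=X$ almost surely. By (X), it vanishes everywhere.

We argue by induction. Suppose that $g_j=0$ for all $j<y$, and write $g=g_y$. Solving the series for its first remaining term and using (10) gives
$$
|g(x)|\le Ce^{(\beta_1-a/2)x}(1+|x|)^{N/2}\qquad(x\le0).\tag{11}
$$
Let $\psi\not\equiv0$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$. By (10) and (11),
$$
H(t)=\int g(x)\psi(x)e^{-tx}\,dx
$$
belongs to $\mathcal H(S)$ for $S=\{a/2<\operatorname{Re}t<\beta_1-a/2\}$.

*Step 2: $H$ is small on the left boundary.* Call a function of $\tau$ *small* if its modulus is at most $C\rho((|\tau|-C)_+)^c$ for some $c,C>0$. By (E), the modulus of a small function is not $(\beta_1-a)$-admissible. By (5), a bounded analytic function that is small on one interior line of a strip is small on every interior line. In particular, $M_U(\pm a/2+i\tau)$ is small.

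Split $h_y$ into its restrictions to $w>0$ and $w\le0$. Let $g^\pm$ and $H^\pm$ be the corresponding parts of $g$ and $H$. For $t=\pm a/2+i\tau$, Fubini's theorem gives
$$
H^\pm(t)=\int_{\pm w>0}h_y(w)e^{-tw}k_t(w)\,dw,\qquad k_t(w)=\int f(u)e^{tu}\psi(w-u)\,du .
$$
Fourier inversion and (T), respectively, give
$$
|k_t(w)|\le C\sup_{|\xi|\le1}|M_U(t+i\xi)|,\qquad|k_t(w)|\le C(1+|w|)^{-N}.
$$
Choose $\gamma>0$ with $N(1-2\gamma)>1$. Raise these bounds to the powers $\gamma$ and $1-\gamma$, and multiply them. By the Cauchy–Schwarz inequality,
$$
\int|h_y(w)|e^{-a|w|/2}(1+|w|)^{-N(1-\gamma)}\,dw<\infty .
$$
Therefore $H^+(a/2+i\tau)$ and $H^-(-a/2+i\tau)$ are small. If $a=0$, it follows that $H(i\tau)$ is small.

Let $a>0$. By (T), $|g^-(x)|\le Ce^{-ax}$ for $x\ge0$, and $|g^+(x)|\le Ce^{ax}$ for $x\le0$. For $x\le0$ we write $g^-=g-g^+$ and use (11). It follows that $H^-$ is bounded and analytic in
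$$
-a<\operatorname{Re}t<\min(a,\beta_1-a/2).
$$
Both lines $\operatorname{Re}t=\pm a/2$ are interior to this strip. Hence $H^-(a/2+i\tau)$ is small, and so is $H(a/2+i\tau)$.

In both cases, (F1) gives $H\equiv0$. Thus $g\psi=0$. The zeros of $\psi$ are isolated, so $g=0$. This proves the claim.

*Step 3: least favorable paths.* Let $q(X)$ be bounded with mean zero. Consider the path on which the law of $X$ is reweighted by $1+\delta q$, the coefficients are $(1+\delta)(\beta_0,\beta_1)$, and $U$ is unchanged. Then $Q$ is also unchanged.

By (X), the complete-data model is differentiable in quadratic mean at $\delta=0$, with score $Z(Y-e^Z)+q(X)$. This property passes to a statistic, whose score is the conditional expectation of the original score [16]. The score of $(Y,W)$ is therefore
$$
S_0+\mathbf E[q(X)\mid Y,W],\qquad S_0=\mathbf E[Z(Y-e^Z)\mid Y,W].
$$
If $h$ is orthogonal to every $\mathbf E[q(X)\mid Y,W]$, then $\mathbf E[h\mid X]$ is constant. After subtracting this constant, the claim gives
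$$
\mathbf E[hS_0]=\mathbf E[Z(Y-e^Z)\,g_Y(X)]=0 .
$$
Hence $S_0$ lies in the $L^2$ closure of the functions $\mathbf E[q(X)\mid Y,W]$.

For each integer $j\geq1$, we can therefore choose a path with Fisher information at most $j^{-4}$. At $\delta=j/\sqrt n$, it satisfies $\limsup_n n\,d_H^2\le j^{-2}$. A diagonal choice gives $\omega_n=(\theta_n,G_n,Q)$ with
$$
n\,d_H^2(P_{\omega_n},P_\omega)\to0,\qquad\sqrt n\,|1/\theta_n-\beta_1|\to\infty .
$$
The total variation distance between the two laws of the sample tends to zero. No estimator can be $\sqrt n$-consistent under both. Together with Theorem 1 and the choice $\rho=|\varphi_U|$, this gives the following theorem.

**Theorem 2.** *Let $0\le a<|\beta_1|$, and assume* (T) *and* (X).

1. *Under* (E), *no estimator of $\beta_1$ is locally uniformly $\sqrt n$-consistent, even if the distribution of $U$ is known.*
2. *If $|\varphi_U|$ is nonincreasing on $[0,\infty)$, such an estimator exists if and only if $I_a>-\infty$. The criterion is the same whether the distribution of $U$ is known or unknown.*

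### 3.3 The intercept

The intercept is confounded with the location of $U$, so a normalization is needed. Assume that $U$ is symmetric about zero and that $I_0>-\infty$. Then $Q$ is symmetric about $-\alpha$, where $\alpha=\beta_0/\beta_1$. We minimize $d_0$ over the parameters whose $Q$ is symmetric about some point, and set $\hat\beta_0=\hat\alpha/\hat\theta$.

Let $\tilde\omega$ be such a parameter with $\varepsilon=d_0(P_\omega,P_{\tilde\omega})\to0$. Put $\Delta=\tilde\alpha-\alpha$. By Lemma 1 and the uniqueness of a center of symmetry, $\Delta\to0$. Define
$$
H_{y,j}(t)=m(y+\theta t)\,\tilde m(j-\tilde\theta t)\,e^{\Delta t}-m(j-\theta t)\,\tilde m(y+\tilde\theta t)\,e^{-\Delta t}.
$$
Since $\varphi_U$ is even, for $t=i\tau$ we have
$$
\varphi_U(\tau)H_{y,j}(t)=y!\,A_y(t)\,\tilde m(j-\tilde\theta t)\,e^{\tilde\alpha t}-j!\,A_j(-t)\,\tilde m(y+\tilde\theta t)\,e^{-\tilde\alpha t}.
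$$
The right side vanishes when $A$ is replaced by $\tilde A$. Thus $\|MH_{1,3}\|_0+\|MH_{2,2}\|_0\le C\varepsilon$. As in (8),
$$
H_{1,3}(t+\beta_1)-H_{2,2}(t)=\Delta\,\{2\beta_1|m(2+i\theta\tau)|^2+o(1)\}+O(|\eta|).
$$
Apply (F3) on $0<\operatorname{Re}t<\beta_1$ with $w_0=w_1=|\varphi_U|$. Together with (9), it gives $|\Delta|\le C(\varepsilon+|\eta|)\le C\varepsilon$. Inequality (3) still holds for the restricted estimator, and we obtain the following theorem.

**Theorem 3.** *If $U$ is symmetric about zero and $I_0>-\infty$, the restricted estimator of $(\beta_0,\beta_1)$ is $\sqrt n$-consistent.*

### 3.4 Examples

**Example 1 (standard errors).** For normal, Gamma, Laplace, Student and stable errors, $-\log|\varphi_U(\tau)|\le C(1+\tau^2)$. Hence $I_0>-\infty$ for every $\beta_1$. Theorem 1 thus covers both examples of [1] without using their parametric forms. It applies even when $\mathbf EY=\infty$ or $M_U(\beta_1)=\infty$. By (F1), $I_0>-\infty$ also holds for every error with $M_U(\beta_1)<\infty$.

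**Example 2 (a critical slope).** For $\kappa>0$, let $\varphi_U(\tau)=\exp(1-e^{\kappa|\tau|})$. This function is decreasing and strictly convex on $(0,\infty)$. By Pólya's criterion it is a characteristic function, and its density is
$$
f(u)=\frac1{\pi u^2}\int_0^\infty\varphi_U''(\tau)(1-\cos u\tau)\,d\tau .
$$
The density is continuous and positive, and $u^2f(u)\to\kappa/\pi$. Hence (T) holds with $a=0$ and $N=2$. Under (X), locally uniform $\sqrt n$-estimation is possible if and only if $|\beta_1|<\pi/\kappa$.

**Example 3 (the threshold $1/3$).** Suppose that $\mathbf Ee^{a|U|}<\infty$ for some $a\in(|\beta_1|/3,|\beta_1|)$. Then $M_U$ is bounded and analytic in a strip of width $2a>|\beta_1|-a$. By (F2), $I_a>-\infty$. Thus $\hat\beta_1^{(a)}$ is $\sqrt n$-consistent, with no further condition on $U$.

Conversely, let $0\le a<|\beta_1|/3$. Choose $a'>a$ with $2a'\le|\beta_1|-a$, and put $k(\tau)=\exp(-\cosh(\pi\tau/a'))$. Its Fourier transform $\hat k$ is real and even. Shifting the contour gives $|\hat k(u)|\le C_be^{-b|u|}$ for every $b<a'/2$.

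Let $f_0$ be the density proportional to $\hat k^2$. Its characteristic function is proportional to $k*k$, and
$$
(k*k)(\tau)\le C\exp\Big(-\cosh\frac{\pi\tau}{2a'}\Big).
$$
Let $f$ be the convolution of $f_0$ with the density proportional to $e^{-a|u|}(1+|u|)^{-2}$. Since $f_0$ decays at an exponential rate greater than $a$, the density $f$ satisfies (T). It satisfies (E) because $2a'\le|\beta_1|-a$. This error has $\mathbf Ee^{a|U|}<\infty$, yet under (X) it admits no locally uniformly $\sqrt n$-consistent estimator.

We leave the boundary case $a=|\beta_1|/3$ open.

## 4 The rate for arbitrary errors

In this section, we remove all assumptions on $U$ and determine the worst loss relative to the parametric rate. Fix $\omega_0=(\theta_0,G_0,Q_0)$ with $G_0$ not a point mass. Write
$$
\mathcal N_r=\{\omega:d_0(P_\omega,P_{\omega_0})\le r\},\qquad r_n(c)=n^{-1/2}\exp\big(c\sqrt{\log n\log\log n}\big).
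$$

### 4.1 Upper bound

By Lemma 1, we can choose $r$ so that the following hold uniformly on $\mathcal N_{2r}$:

- $\theta$ is as close to $\theta_0$ as we wish;
- $|M(i\tau)|\ge1/2$ for $|\theta\tau|\le\varrho$, with a fixed $\varrho\in(0,1/4]$;
- $m(s)\ge e^{-Cs}$ and $-D(s)\ge e^{-Cs}$ for real $s\ge1$.

The last property follows from (2), because $G$ gives mass at least $c$ to each of two fixed, separated, bounded intervals.

Let $\omega,\tilde\omega\in\mathcal N_{2r}$ with $\eta=\tilde\theta/\theta-1\ne0$. Put
$$
\varepsilon=d_0(P_\omega,P_{\tilde\omega}),\qquad\xi=\varepsilon+\eta^2,\qquad L=\log(1/\xi),\qquad K=\lfloor\sqrt{L/\log L}\rfloor .
$$
For small $r$, the integer $K$ is large. We write $\Gamma$ for a factor of the form $e^{CK\log K}$, where $C$ may change. The functions $m,\tilde m$ and their first three derivatives are bounded by $\Gamma$ on $1/2\le\operatorname{Re}s\le2K+5$.

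*Step 1: estimates on slits.* For integers $2\le y\le2K+2$, let $\mathcal S_y=y+i[-\varrho,\varrho]$ and $\Psi_y(s)=F_y((s-y)/\theta)$. The function $\Psi_y$ is analytic and bounded by $\Gamma$ on $|s-y|\le1$. By (6), its $L^2$ norm on $\mathcal S_y$ is at most $\Gamma\varepsilon$.

Its Taylor polynomial at $y$ of degree $\lceil L\rceil$ approximates it, together with its derivative, within $\Gamma\xi$ on $\mathcal S_y$. A polynomial $p$ of degree $j\ge1$ on a fixed segment satisfies
$$
\|p\|_\infty+\|p'\|_\infty\le Cj^3\|p\|_2
$$
by the inequalities of Nikolskii and Markov. Since $L^3\le\Gamma$, we get $|\Psi_y|+|\Psi_y'|\le\Gamma\xi$ on $\mathcal S_y$.

*Step 2: one function for all slits.* Define
$$
\Phi(s)=m(s+1)\tilde m(s)-m(s)\tilde m(s+1),\qquad
\Theta(s)=m(s+1)\tilde m'(s)-m(s)\tilde m'(s+1),
$$
and set $\mathcal A=\tilde m\Phi$ and $\mathcal B=m\tilde D$. Direct expansion gives $\tilde m\Theta-\tilde m'\Phi=\mathcal B$. Taylor's formula gives $\Psi_y=\Phi+\eta(s-y)\Theta+O(\Gamma\eta^2)$. Hence
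$$
\mathcal E_y:=\mathcal A+\eta(s-y)\mathcal B=\{\tilde m-\eta(s-y)\tilde m'\}\Psi_y+O(\Gamma\eta^2),
$$
where the remainders are analytic and uniform on $|s-y|\le1$. It follows that $|\mathcal E_y|+|\mathcal E_y'|\le\Gamma\xi$ on $\mathcal S_y$. The function
$$
\Xi:=\mathcal A'\mathcal B-\mathcal A\mathcal B'+\eta\mathcal B^2=\mathcal E_y'\mathcal B-\mathcal E_y\mathcal B'
$$
does not depend on $y$. It therefore satisfies $|\Xi|\le\Gamma\xi$ on all the slits.

*Step 3: propagation.* Write $s=K+2+x+iu$, and consider the square $|x|,|u|\le K$. On it, $|\Xi|\le\Gamma$. Let $\mathfrak g(s)$ be the Green function of the complement of $i[-\sinh\pi\varrho,\sinh\pi\varrho]$ with pole at infinity, evaluated at $\sin\pi s$. This function is continuous, nonnegative, harmonic off the slits and bounded on the real axis. Since $|\sin\pi s|\ge\sinh\pi|u|$, we also have $\mathfrak g(s)\ge\pi(|u|-\varrho)$.

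The function
$$
v(s)=\frac{x^2-u^2+\varrho^2+K\mathfrak g(s)}{K^2}
$$
is thus harmonic off the slits, nonnegative on them, and at least $1$ on the boundary of the square. The maximum principle gives $\log|\Xi/\Gamma|\le(1-v)\log\xi$. On the real interval $[K+2,K+3]$ we have $v\le C/K$, and so $|\Xi|\le\Gamma\xi^{1-C/K}$ there.

*Step 4: conclusion.* On this interval, $|\mathcal B|\ge1/\Gamma$ and $\Xi/\mathcal B^2=(\mathcal A/\mathcal B)'+\eta$. At both endpoints, $|\mathcal A(y)|=|\mathcal E_y(y)|\le\Gamma\xi$. Integration gives
$$
|\eta|\le\Gamma\xi^{1-C/K}\le\xi\exp\big(C\sqrt{L\log L}\big).
$$
If $\eta^2\ge\varepsilon$, this implies $|\eta|\le(2\eta^2)^{3/4}$, which is impossible for small $r$. Therefore $\varepsilon\le\xi\le2\varepsilon$, and
$$
|\tilde\theta-\theta|\le\varepsilon\exp\Big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).\tag{12}
$$
By (3) and Markov's inequality, $d_0(P_{\hat\omega},P_\omega)\le3n^{-1/2}\log n$ with probability at least $1-(\log n)^{-2}$, for $n\geq 3$. Hence $|\hat\beta_1^{(0)}-\beta_1|\le r_n(C)$ with probability tending to one, uniformly on $\mathcal N_r$.

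### 4.2 Lower bound

Assume that the error satisfies (T) with $a=0$ and that $\varphi_U$ is supported in $[-\tau_0,\tau_0]$. For any integer $k\ge1$, an example is the density proportional to
$$
\Big(\frac{\sin u}{u}\Big)^{2k}+\Big(\frac{\sin(u-1)}{u-1}\Big)^{2k}.
$$
Thus the error may have any prescribed finite number of moments.

Fix $r>0$, and write $\theta=\theta_0$. By weak approximation, choose a compactly supported, nondegenerate $G$ with $(\theta,G,Q_0)\in\mathcal N_{r/2}$. Let
$$
\mathcal U=\{|\operatorname{Re}s|\le1/8,\ |\operatorname{Im}s|\le\theta\tau_0+2\}.
$$

*Step 1: an exponential sum.* For integers $J\ge1$ and $K\ge K_0$, we construct
$$
\Pi(s)=\sum_{0\le j\le CJK}e_je^{-js/K},\qquad e_j\in\mathbb R,\qquad\sum_j|e_j|\le e^{CJK},
$$
such that, for integers $y\ge0$ and $s\in y+\mathcal U$,
$$
|\Pi(s)-(s-y)|\le Ce^{-cJ}\quad(y\le K),\qquad|\Pi(s)|\le e^{CJ}\quad(y>K).\tag{13}
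$$

The set $e^{2\pi i\mathcal U}$ is compact in the right half-plane. It therefore lies in a disc $|\zeta-R|\le qR$ with $R>0$ and $q<1$. The function
$$
T(s)=\frac1{2\pi i}\Big\{\log R-\sum_{k=1}^J\frac{(1-e^{2\pi is}/R)^k}{k}\Big\}
$$
has period one and satisfies $|T(s)-s|\le Ce^{-cJ}$ on $\mathcal U$.

As a function of $z=e^{-s/K}$, it is analytic in $|z-1|<1$ and bounded there by $e^{C_1JK}$. Let $T_1(z)$ be its Taylor polynomial at $1$ of degree $C_2JK$, with $C_2$ a large integer. For $s\in y+\mathcal U$ and large $K$, we always have $|z-1|\le1$, and $|z-1|\le0.9$ if $y\le2K$. Thus $|T_1|\le e^{CJK}$ for every $y$, and $|T_1-T|\le e^{-JK}$ for $y\le2K$.

Next, with $l=C_3JK$, put
$$
\chi(z)=\sum_{j\ge l/4}\binom ljz^j(1-z)^{l-j}.
$$
On $y+\mathcal U$ we have $|z|+|1-z|\le1+C/K$, so $|\chi|\le e^{Cl/K}$. The ratio $|z|/(|z|+|1-z|)$ is at least $1/3$ for $y\le K$ and at most $1/6$ for $y\ge2K$. For large $K$, Hoeffding's inequality gives
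$$
|1-\chi|\le e^{-l/100}\quad(y\le K),\qquad|\chi|\le e^{-l/100}\quad(y\ge2K).
$$
For a large integer $C_3$, the product $\chi T_1$ satisfies (13). The sum of the moduli of its coefficients is at most $e^{CJK}$. Since $\mathcal U$ is symmetric about the real axis, we may replace the coefficients by their real parts. This gives $\Pi$.

*Step 2: two close models.* For small $\eta>0$, put
$$
L=\log(1/\eta),\qquad K=\lfloor c_1\sqrt{L/\log L}\rfloor,\qquad J=\lfloor c_1K\log K\rfloor .
$$
We take $c_1$ so small that each factor $e^{CJK}$ below is at most $\eta^{-1/2}$.

Let $\mu(dz)=e^{-e^z}G(dz)$. Let $\nu$ be the convolution of $z\,\mu(dz)$ with the signed measure having mass $e_j$ at $-j/K$. Then $\int e^{sz}\nu(dz)=\Pi(s)m'(s)$. The measure $\nu$ is supported in $[-CJ,C]$ and has total variation at most $e^{CJK}$. With the Jordan decomposition $\nu=\nu_+-\nu_-$, set
$$
\mu_1=\mu+\eta\nu_+,\qquad\mu_2=\mu+\eta\nu_-,\qquad\theta_1=\theta,\qquad\theta_2=(1+\eta)\theta .
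$$
Let $f$ now denote the density of $Q_0$, and define
$$
p_j(y,w)=\frac1{y!}\int e^{yz}f(w-\theta_jz)\,\mu_j(dz).
$$
Each $p_j$ has total mass $1+O(\eta^{1/2})$. After normalization, it is the density of a model with parameter $(\theta_j,G_j,Q_0)\in\mathcal N_r$. Keeping $\beta_0/\beta_1$ fixed, the two models have the same law of $U$.

*Step 3: their distance.* Let $m_j(s)=\int e^{sz}\mu_j(dz)$. The Fourier transform of $(p_1-p_2)(y,\cdot)$ is $M(i\tau)b_y(y+i\theta\tau)/y!$, where, on $y+\mathcal U$,
$$
b_y(s)=m_1(s)-m_2(s+\eta(s-y))=\eta\{\Pi(s)-(s-y)\}m'(s)+O(C^{y+1}\eta^2e^{CJK}).
$$
By (13),
$$
|b_y|\le B_y:=C^{y+1}\eta\,\big(e^{-cJ}+1\{y>K\}e^{CJ}+\eta^{1/2}\big).
$$
Multiply $b_y(y+i\theta\tau)$ by a fixed smooth cutoff that equals one on $[-\tau_0,\tau_0]$ and is supported in $|\theta\tau|\le\theta\tau_0+1$. By Cauchy's estimates, the inverse Fourier transform of the product is at most $CB_y(1+|w|)^{-N}$ in modulus. Convolution with $f$ gives $|p_1-p_2|\le CB_yf(w)/y!$. Since $p_1\ge c^{y+1}f(w)/y!$,
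$$
\sum_y\int\frac{(p_1-p_2)^2}{p_1}\,dw\le C\eta^2\Big(e^{-cJ}+\frac{e^{CJ}C^K}{K!}+\eta\Big)\le\eta^2\exp\big(-c\sqrt{L\log L}\big),
$$
provided that $c_1$ and $\eta$ are small.

Up to a constant factor, the same bound holds for $d_H^2$ between the normalized models. Take $\eta=r_n(c')$ with $c'$ small. Then $n\,d_H^2\to0$, while the two slopes differ by more than $2r_n(c'/2)$ for large $n$. Le Cam's two-point bound, together with Section 4.1, gives the following theorem.

**Theorem 4.** *Let $\omega_0\in\Omega$, where $G_0$ is not a point mass.*

1. *With no further assumption on $X$ or $U$, there are $r,C>0$ such that*
$$
\sup_{\omega\in\mathcal N_r}P_\omega\big(|\hat\beta_1^{(0)}-\beta_1|>r_n(C)\big)\to0 .
$$
2. *Assume that the error satisfies* (T) *with $a=0$ and has a compactly supported characteristic function. Then, for every $r>0$, there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\omega\in\mathcal N_r,\ Q=Q_0}P_\omega\big(|T_n-\beta_1|>r_n(c)\big)\ge\frac12 .
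$$
*The infimum includes estimators that know the distribution of $U$.*

**Example 4 (confidence sets).** For $0<\gamma<1$, let
$$
\mathcal C_n=\{1/\tilde\theta:\ \tilde\omega\in\Omega,\ d_0(P_n,P_{\tilde\omega})\le(\gamma n)^{-1/2}\}.
$$
By Markov's inequality, $\mathcal C_n$ contains $\beta_1$ with probability at least $1-\gamma$. This holds for every $n$ and for all distributions of $X$ and $U$. By (9), its diameter is $O_p(n^{-1/2})$ whenever $I_0>-\infty$. By (12), its diameter is at most $r_n(C)$ with probability tending to one, whatever the error distribution.
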